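# A Multiple-Server Priority Queueing-Location Model with a Constant-Speedup Guarantee

Claude

*Autonomous unpublished manuscript*

This paper studies the location and dispatch of $m$ mobile servers on an arbitrary network, with Poisson calls in any number of priority classes. A server may answer several calls on one trip. The benchmark is any nonpreemptive policy, even one that relocates servers continually and knows all future arrivals. Suppose that under such a policy the weighted average response time is at most $\Theta$, as is the average travel time from each demand node to its nearest server. Suppose also that on-scene times are at most $\Theta$ in a third-moment sense. We show that: (a) the same number of servers, at fixed homes, attain weighted average response time $\Theta$ if they travel and work $C$ times faster; (b) the constant $C$, although large, does not depend on the network, the number of servers, the number of classes or the arrival rates; (c) the homes can be found in randomized pseudopolynomial time, and each dispatch decision takes polynomial time.

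## INTRODUCTION

Batta, Larson, and Odoni [2] introduced priority classes into the Stochastic Queue Median model of Berman, Larson, and Chiu [4]. They locate one server, which returns home after every call, so as to minimize a weighted sum of the average response times of the classes. Both restrictions serve to make the system an M/G/1 queue. They explain that they stop at one server because no waiting time formula is available for M/G/$m$.

A real service has a fleet. Its vehicles help one another, proceed directly from one call to the next, and can be moved to wherever work has built up. It is then unclear whether fixed locations are even the right thing to look for. This paper shows that they are, up to a constant increase in speed and under two side conditions. We use no waiting time formula. Instead we compare one dispatch rule directly with every competing policy.

Earlier multiple-server models fix the form of the policy, as in districting [3] and the hypercube model [13], for which [10] gives recent location methods. Guarantees against general policies are known in more special settings:

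- Bertsimas and van Ryzin [5] treat one class in the plane, in light and heavy traffic.
- Pavone, Smith, Bullo, and Frazzoli [17], whose work is closest to ours, treat several vehicles and $K$ classes. For uniform demand in the plane and in heavy traffic they obtain a factor $2K^2$. They need no increase in speed, so neither result contains the other.
- Cogill and Lall [8] bound the travel cost of policies based on medians, without queueing.
- Mari, Pawłowski, Ren, and Sankowski [16] obtain a constant factor for batching Poisson requests on a tree, when service is instantaneous and unlimited; see also [15].

Comparison with slower servers is due to Kalyanasundaram and Pruhs [11]. For adversarial arrivals, the general guarantees of this kind impose structural conditions on the service constraints [7].

Our results are as follows.

1. Fixed homes for $m$ servers, at a constant multiple of the speed, match any weighted response time target $\Theta$ met by any $m$-server policy. The side conditions are that the policy keeps every demand node within average distance $\Theta$ of a server, and that on-scene times are on a scale of at most $\Theta$ (Theorem 1).
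2. The main tool is an inequality which turns a bound on the *average* number of trips made from each location into a dispatch rule that respects a bound in *every period* (Theorem 2).
3. Suppose top priority calls arise at every demand node, and on-scene times are on a scale of at most the tightest response time standard. Then any class standards that a nonanticipating policy meets at every node are also met, at constant extra speed, by a lottery over plans with fixed homes (Theorem 3).

## FORMULATION

Let $G$ be a connected undirected network with $n$ nodes and shortest path distance $d$. Priority $k$ calls, $k=1,\dots,K$, arrive at rate $\Lambda_k$ and come from node $i$ with probability $f_{ik}$. A *type* is a pair $j=(i,k)$ with $\lambda_j=\Lambda_kf_{ik}>0$, and $i$ is then a *demand node*. The types arrive in independent Poisson streams, of total rate $\lambda$.

On-scene times are independent of one another and of the arrivals. For type $j$ they are distributed as $W_j\ge0$, with mean $s_j$. In contrast to [2], travel speed is the same for all classes and there is no off-scene time.

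There are $m$ servers. A server of *speed* $\sigma$ covers distance $\sigma$ per unit time and spends time $W_j/\sigma$ on scene. A *policy* may move the servers anywhere on $G$ and serve waiting calls in any order. It may be randomized and may know all future arrivals. It may not interrupt on-scene service, and it does not know an on-scene time before that service begins. The system starts empty.

Let call $u$ arrive at time $r_u$, and let its on-scene service begin at time $t_u$. The average response time of type $j$ is

$$\overline{TR}_j=\limsup_{H\to\infty}\frac1{\lambda_jH}\,E\sum_{u\text{ of type }j,\ r_u\le H}\big(\min(t_u,H)-r_u\big).$$

Given importance factors $\pi_k>0$ with sum 1, put $w_j=\pi_kf_{ik}$. The objective of [2] is

$$\overline{TR}=\sum_jw_j\overline{TR}_j .$$

Apart from the bound on running time, we use only that the $w_j$ are positive and sum to 1. The *weight* of a type $j$ call is $c_j=w_j/\lambda_j$, so weight arrives at rate 1. We write $c_u$ and $s_u$ for the values belonging to call $u$.

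Let $D_i(t)$ be the distance at time $t$ from node $i$ to the nearest server, busy or not. The *coverage distance* of a policy is

$$\overline D=\max_{\text{demand nodes }i}\ \limsup_{H\to\infty}\frac1H\,E\int_0^HD_i(t)\,dt .$$

A *plan* is a policy that does not know the future and gives each server a fixed home node, at which each of its assignments begins and ends.

**Theorem 1.** There are an absolute constant $C$ and a randomized algorithm with the following property. Suppose that $\Theta>0$ satisfies

(A) $EW_j^3\le\Theta^2\,EW_j$ for every type $j$;

(B) some policy for $m$ servers of speed 1 has $\overline{TR}\le\Theta$ and $\overline D\le\Theta$.

Given the data, $\Theta$ and any $a\ge1$, the algorithm returns, with probability at least $2/3$, a plan for $m$ servers of speed $aC$ with $\overline{TR}\le\Theta/a$.

The algorithm uses a number of arithmetic operations polynomial in the input size, $m$, $\lambda\Theta$ and $1/\min_k\pi_k$. Each dispatch decision takes time polynomial in the input size, $m$ and the number of waiting calls.

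Condition (A) holds for constant on-scene times of at most $\Theta$, and for exponential ones with mean at most $\Theta/\sqrt6$. By a change of time scale, the theorem also gives a plan for servers of speed 1 with $\overline{TR}\le C\Theta$ at arrival rate $\lambda/C$.

## ANALYSIS

Choose units so that $\Theta=1$. By (A) and the Cauchy–Schwarz inequality,

$$EW_j^3\le s_j,\qquad EW_j^2\le s_j,\qquad s_j\le1. \tag{1}$$

All constants implied by $O(\cdot)$ are absolute. The plan is built in four steps:

1. Choose well separated sites.
2. Simulate a trial system to measure how many trips each site needs.
3. Create posts at the sites accordingly, and staff them with $m$ servers.
4. Give each post a fixed number of trips per period, chosen by the accumulated waiting cost of their calls.

### Sites, Trips, and Schedules

Let $X$ be a maximal set of demand nodes whose pairwise distances exceed 6. Its elements are the *sites*. Ties for the nearest site are broken in a fixed way. Each call $u$ is within distance 6 of its nearest site $x(u)$.

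Let $d_z$ be the distance from site $z$ to the nearest other site, and define

$$\delta_z=2/d_z<1/3,\qquad m'=m-\sum_{z\in X}(1-\delta_z).$$

If there is only one site, put $\delta_z=0$.

A set of calls is an *$\ell$-trip from $z$* if the length of some closed walk from $z$ through their nodes, plus the sum of their mean on-scene times, is at most $\ell$. A subset of an $\ell$-trip is an $\ell$-trip. A single call $u$ is a 13-trip from $x(u)$.

The times $1,2,\dots$ are *epochs*. A *schedule* assigns calls to trips, each made from a site at an epoch no earlier than the arrival of its calls. A schedule is only an accounting device. Its trips take no time, any number may be made at once, and it may be random and depend on the future. Its *backlog* at epoch $t$ is the total weight of the calls that have arrived and are still waiting after the trips of that epoch.

A schedule has *parameters* $(\ell,\mu,Q)$ if all its trips are $\ell$-trips and, along some sequence of horizons $H\to\infty$,

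- the expected number of trips from each site $z$ in the first $H$ epochs is at most $(\mu_z+o(1))H$;
- the expected sum of the first $H$ backlogs is at most $(Q+o(1))H$.

**Lemma 1.** Under (A) and (B) there are numbers $y_z^+\ge0$ with $\sum_zy_z^+\le m'$, and a schedule with parameters $\ell=18$, $\mu_z=4+4y_z^+$, $Q=2$.

*Proof.* Take the policy in (B). Choose a sequence of horizons along which, for every $z$, the time average of the expected number of servers whose nearest site is $z$ converges. Call the limit $y_z$, so that $\sum_zy_z=m$.

When no server has nearest site $z$, we have $D_z(t)\ge d_z/2$. Since $\overline D\le1$, it follows that $y_z\ge1-\delta_z$. Hence the numbers $y_z^+=\max(y_z-1,0)$ have sum at most $m'$.

Move the time origin forward by an independent uniform amount in $(0,1)$, and omit earlier calls from the schedule. Averages over epochs then agree with time averages.

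Consider one server and the calls whose service it begins during $(t-1,t]$. Let $z$ be its nearest site at time $t-1$. If there is any such call, the server is within distance 7 of $z$ at that time, so a closed walk from $z$ of length at most 16 visits all of them. Split these calls into at most $1+\sum s_u$ groups, each with total mean on-scene time at most 2. The groups are 18-trips from $z$, which we make at epoch $t$.

The quantities $\min(W_u,1)$ for these calls sum to at most 2, because all services but the last end within the period. By (1),

$$E\min(W_j,1)\ge s_j-EW_j^2/4\ge3s_j/4 .$$

On-scene times are unknown before service begins. Therefore $E\sum s_u\le8/3$, conditionally on the position of the server at time $t-1$. The expected number of groups is thus at most 4, and site $z$ makes at most $4y_z\le\mu_z$ trips per epoch on average.

Finally, call $u$ appears in at most $\min(t_u,H)-r_u+1$ of the first $H$ backlogs. So we may take $Q=2$. ∎

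### The Dispatch Rule

Arriving calls enter a *pool*. The *price* of call $u$ at time $t$ is $c_u(t-r_u)$, and the price of a trip is the sum of the prices of its calls.

We need a *trip routine* that finds an $L$-trip from a given site with at least a quarter of the largest possible price. Attach each call to its node by a new arc of length $s_u/2$, and put its price at the far end. The problem is then to find a closed walk of length at most $L$ that collects the most reward. Bansal, Blum, Chawla, and Meyerson [1] find in polynomial time a walk between prescribed endpoints, within a prescribed length, that collects a third of the maximum reward. The factor $1/4$ leaves room for rounding the prices to polynomially bounded integers. We fix a deterministic version of this routine.

The *dispatch rule with length $L$ and quotas $\nu_z$* operates at each epoch. It takes the sites in a fixed order. At site $z$ it calls the trip routine $\nu_z$ times, each time removing the trip found from the pool. This combines Kleinrock's delay dependent priorities [12] with maximum weight scheduling [22]. A similar rule for broadcasting is analyzed in [9].

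Fix an integer horizon $H$. For a call with $r_u<H$, let $b_u$ be the last epoch $t\le H$ after which it is still in the pool, with $b_u=r_u$ if there is none. Put

$$P=\sum_uc_u(b_u-r_u).$$

Up to time $H$, call $u$ spends at most $b_u-r_u+1$ in the pool. So the expected total price of the calls removed by time $H$ is at most $EP+H$.

Let $V_z(t)$ be the largest price of an $L$-trip from $z$ among the calls left in the pool after epoch $t$. Each of the $\nu_z$ trips taken at $z$ has price at least $V_z(t)/4$. Hence

$$E\sum_{t\le H}\sum_z\nu_zV_z(t)\le4(EP+H). \tag{2}$$

The next theorem is a converse to (2).

**Theorem 2.** Suppose that some schedule has parameters $(\ell,\mu,Q)$, with $\ell\ge13$ and every $\mu_z\ge1$. Let $L=5\ell$. Then, for every way of removing calls from the pool at epochs and every integer $H\ge1$,

$$EP\le500\Big[E\sum_{t\le H}\sum_z\mu_zV_z(t)+(Q+1)H\Big]. \tag{3}$$

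*Proof.* See Appendix. ∎

The schedule in Theorem 2 may concentrate its trips at exactly the times and places where they are most needed, yet only its averages $\mu_z$ appear in (3). Since $EP$ is finite, (2) and (3) show that under the dispatch rule

$$\nu_z\ge4000\,\mu_z\ \text{ for all }z\quad\Longrightarrow\quad EP\le\big(1000(Q+1)+1\big)H. \tag{4}$$

### Algorithm for Allocating Posts

The numbers $y_z^+$ of Lemma 1 are unknown. We therefore construct a second schedule whose averages can be measured.

A *trial* lasts $H_0=\lceil4\sum_j\lambda_j/c_j\rceil$ epochs and starts with an empty pool. At each epoch it applies the dispatch rule with $L=90$ and all quotas equal to 16000. Then, at each site in turn, it removes *extra* trips for as long as the trip routine returns one of price at least $1/(m'+1)$. At epoch $H_0$ it finally removes each remaining call $u$ by an extra trip from $x(u)$.

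Let $o_z$ be the expected number of extra trips from $z$ in a trial, divided by $H_0$.

**Lemma 2.** Under (A) and (B), $\sum_zo_z\le20000(m'+1)$. Successive trials form a schedule with parameters $\ell=90$, $\mu_z=16000+o_z$, $Q=20000$.

*Proof.* Compute $P$ and $V_z(t)$ before the final removals. The extra trips ensure that $V_z(t)\le4/(m'+1)$. Hence

$$\sum_z(4+4y_z^+)V_z(t)\le\frac1{4000}\sum_z\nu_zV_z(t)+16 .$$

Lemma 1, (2) and (3) give $EP\le(EP+H_0)/2+9500H_0$. Thus $EP+H_0\le19002H_0$. This bounds the expected sum of the backlogs. It also shows that the expected number of extra trips, other than the final ones, is at most $19002(m'+1)H_0$.

A type $j$ call left at the end has price at most 4, and so has age at most $4/c_j$. The expected number of such calls is at most $4\sum_j\lambda_j/c_j\le H_0$. ∎

The algorithm simulates $\lceil6|X|^3(\lambda+1)^2\rceil$ trials and estimates each $o_z$ by its sample mean $\hat o_z$. A trial has no more extra trips than calls, so each observation has variance at most $(\lambda+1)^2$. By Chebyshev's inequality, with probability at least $5/6$ every estimate is within $1/|X|$ of its mean. Assume from now on that this happens.

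Give site $z$ one *base post* and $e_z=\lfloor\hat o_z/50000\rfloor$ further posts. The integer $\sum_ze_z$ is less than $(m'+1)/2$, and hence at most $m'$. Since $|X|+m'=m+\sum_z\delta_z$,

$$\text{number of posts}\le m+\Big\lfloor\sum_z\delta_z\Big\rfloor. \tag{5}$$

The plan uses the dispatch rule with $L=450$ and a quota of $4\cdot10^8$ trips for each post. We have $16000+o_z\le10^5(1+e_z)$. So Lemma 2 and (4) give, for every $H$,

$$EP=O(H). \tag{6}$$

### Algorithm for Staffing the Posts

There may be more posts than servers. We close some base posts and pass their work to nearby sites, adapting the rounding idea of Charikar, Guha, Tardos, and Shmoys [6]. If there is only one site, nothing is closed.

For each site $z$, list the sites whose nearest other site is $z$ as $x_1,x_2,\dots$, in order of increasing distance from $z$. The *backup* of $x_1$ is $z$, and the backup of $x_i$ is $x_{i-1}$ for $i>1$. Every site $x$ is then within distance $2d_x$ of its backup, and is the backup of at most two sites.

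Join each site to its backup. Each component of the resulting graph has at most one cycle, so the graph can be colored with three colors. Take the color class with the largest sum of the $\delta_x$. Lay intervals of lengths $3\delta_x$ end to end for the sites of this class. Close the base post at $x$ if its interval contains a point of a uniformly shifted copy of the integers.

This closes $x$ with probability at most $3\delta_x$. It closes at least $\lfloor\sum_z\delta_z\rfloor$ posts, and never closes both a site and its backup. By (5), every open post can be given its own server, whose home is the site of that post. The trips of a closed post are made by the base server of its backup.

Each server has a *period* $g$. If it backs up no closed post, $g=1$. Otherwise $g$ is the sum of its distances to the closed posts that it backs up, rounded up. Every $g$ epochs, the trips accumulated for the server become one *assignment*. It carries out its assignments in order, traveling to the closed sites and back as needed.

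Let $g_p$ be the period of the server responsible for post $p$. Only four sites can contribute to $g_p$: the site of $p$, the other site with the same backup, and the two sites backed up by the site of $p$. Each contributes at most $2d_x\cdot3\delta_x=12$ in expectation. Thus

$$Eg_p\le49. \tag{7}$$

**Lemma 3.** There is an absolute constant $\sigma_0$ with the following property. At speed $\sigma_0$, conditionally on the arrivals and the closures, a call removed for post $p$ waits a further expected time $O(g_p)$.

*Proof.* The assignments do not depend on the realized on-scene times, so the conditioning fixes them. Each consists of $O(g)$ trips of mean duration at most 450, and at most $2g$ further travel. Choose $\sigma_0\ge1$ so that its mean duration is at most $g/2$.

Fix an assignment. Let $Z_k$ be the total duration, minus its mean, of the last $k$ assignments of this server up to and including the fixed one. The time from the formation of the assignment to its completion is at most

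$$g+\max_{k\ge1}(Z_k-kg/2).$$

Rosenthal's inequality [18] states that independent centered variables satisfy

$$E\Big|\sum Y_i\Big|^3=O\Big(\big(\textstyle\sum EY_i^2\big)^{3/2}+\sum E|Y_i|^3\Big).$$

With (1) and Doob's inequality, this gives $E\max_{k\le2^i}|Z_k|^3=O((2^ig)^{3/2})$. For $2^{i-1}<k\le2^i$ we have

$$(Z_k-kg/2)^+\le|Z_k|^3/(2^ig/4)^2 .$$

These values of $k$ therefore contribute $O((2^ig)^{-1/2})$ to the expected maximum. The sum over $i\ge0$ is $O(1)$. A call also waits at most $g$ for its assignment to be formed. ∎

*Proof of Theorem 1.* By (6), the time average of the expected pool size is bounded. Every epoch removes at least one call from a nonempty pool. A pool of at most $N$ calls therefore empties within $N$ epochs with probability at least $e^{-\lambda N}$. It follows that the pool is empty after a positive fraction of the epochs. It regenerates at those epochs, so its long-run averages exist, type by type.

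Let $\omega_p$ be the long-run rate at which weight is removed for post $p$. Then $\sum_p\omega_p\le1$, and the $\omega_p$ do not depend on the closures. By (6) and Lemma 3, at speed $\sigma_0$,

$$\overline{TR}=O\Big(1+\sum_p\omega_pg_p\Big).$$

By (7) and Markov's inequality, the sum is at most $6\cdot49$ with probability at least $5/6$. Allowing for failure of the simulation, we obtain $\overline{TR}\le C_0\Theta$ with probability at least $2/3$, where $C_0\ge1$ is absolute.

To remove the factor $C_0$, apply this result with all arrival rates divided by $aC_0$ and the $w_j$ unchanged. Condition (B) still holds, because a policy can supply the missing calls itself and treat them as real. Now run the resulting system $aC_0$ times faster. It has the original arrival rates, speed $aC_0\sigma_0$, and $\overline{TR}\le\Theta/a$. Take $C=C_0\sigma_0$.

For the running time, note that $\sum_j\lambda_j/c_j=\sum_k\Lambda_k^2/\pi_k\le\lambda^2/\min_k\pi_k$ in our units. So the trials contain polynomially many epochs and, in expectation, polynomially many calls. ∎

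## RESPONSE TIME STANDARDS

A service is often required to meet a standard for each class in each neighborhood. If urgent calls can arise anywhere, the condition on $\overline D$ then holds automatically. Call a policy *nonanticipating* if it has no knowledge of future arrivals.

**Theorem 3.** Let $0<\tau_1\le\dots\le\tau_K$. Suppose that priority 1 calls arise at every demand node, and that $EW_j^3\le\tau_1^2EW_j$ for every type. Suppose that some nonanticipating policy for $m$ servers of speed 1 has $\overline{TR}_{(i,k)}\le\tau_k$ for every type $(i,k)$. Then there is a lottery over finitely many plans for $m$ servers of speed $2C$ under which the expected value of every $\overline{TR}_{(i,k)}$ is at most $\tau_k$.

*Proof.* A call arriving at node $i$ at time $t$ waits at least $D_i(t)$. Poisson arrivals see time averages, so the given policy has $\overline D\le\tau_1$.

Let $\tau$ be the vector of standards, indexed by type. For any positive weights $w$ with sum 1, conditions (A) and (B) hold with $\Theta=w\cdot\tau\ge\tau_1$. By Theorem 1, some plan of speed $2C$ has a vector $T$ of response times with $w\cdot T\le w\cdot\tau/2$.

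Suppose that no convex combination of the finite response time vectors of such plans is at most $\tau$. By separation there is $v\ge0$, with sum 1, such that $v\cdot T\ge v\cdot\tau$ for all of them. Choose positive weights $w\ge(1-\varepsilon)v$ with sum 1. The corresponding plan satisfies

$$(1-\varepsilon)\,v\cdot\tau\le w\cdot T\le w\cdot\tau/2 .$$

As $\varepsilon\to0$ we have $w\to v$, which gives a contradiction. ∎

## NUMERICAL EXAMPLES

In both examples on-scene times are zero, and each class is spread uniformly over the nodes.

**A.** Let $G$ be a ring of $2m$ nodes, with arcs of length $1/2$. If $m$ equally spaced servers circulate around it, then $\overline{TR}=1/2$ and $\overline D=1/4$ at every arrival rate. So Theorem 1 applies with $\Theta=1/2$ for all $\lambda$.

For any $m$ homes, however, the average distance from a call to the nearest home is at least $1/4$. Servers that return home after each call, as in [2], need speed at least $\lambda/(2m)$ merely to be stable. Trips with several calls are therefore essential to the theorem.

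**B.** Let $G$ have 100 nodes at mutual distance 100, and let $m=99$. Choose two nodes at random, let one server shuttle between them, and station a server at each of the others. This policy has $\overline{TR}=2$ and $\overline D=1$, although any placement of the servers leaves some node at distance 50 or more.

With $\Theta=2$, all 100 nodes are sites, $\delta_z=0.04$ and $m'=3$. There are more sites than servers, which is why posts must sometimes be closed.

## CONCLUDING REMARK

The constant $C$ produced by the proof is very large, and we do not know its smallest possible value. The results bound the advantage of relocation and foresight by a quantity independent of the system, but they do not supply practical quotas.

We have not removed the two side conditions of Theorem 1. Without them, a server may be absent for much longer than $\Theta$, either at a remote node or on a long service. Performance can then depend on rare events in which several neighboring servers are away at once, and the present construction does not control those events.

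## APPENDIX

Theorem 2 rests on two lemmas. Throughout, the horizon $H$ is fixed and calls arrive in $(0,H)$.

A *ramp* consists of a type $j$ and an interval $[a,b]\subseteq[0,H]$. Its price at time $t$ is $c_j(t-a)$ if $a\le t\le b$, and zero otherwise. A type $j$ call arriving at time $r$ may be given one ramp of its own type, or none, under either of two conventions:

- *Anchored:* we require $a=r$, and the call gains $c_j(b-r)/4$.
- *Free:* the call gains $c_j(r-a)$ if $a\le r<(a+b)/2$, and zero otherwise.

A call without a ramp gains zero. Anchored ramps describe the pool, where prices start at zero. Free ramps are easier to compare with a schedule, because the price is already at least the gain when the call arrives.

Let $\Gamma$ be a finite nonnegative Borel function of finite unordered lists of ramps. Assume that it vanishes on the empty list and does not decrease when a ramp is added. For finite sets $\mathcal A$ of anchored calls and $\mathcal F$ of free calls, define

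$$\Psi(\mathcal A,\mathcal F)=\sup_{\text{choices of ramps}}\big[\text{total gain}-\Gamma(\text{ramps})\big].$$

Such suprema are universally measurable, so the expectations below are defined.

**Lemma 4.** If $\Pi$ is the Poisson process of calls, then $E\Psi(\Pi,\emptyset)\le E\Psi(\emptyset,\Pi)$.

The proof replaces one kind of call gradually by the other, in the spirit of the comparison principles for Bernoulli processes [21].

*Proof.* Fix $\mathcal A$, $\mathcal F$ and a type $j$, and write $c=c_j$. Let $\Delta^a_j(r)$ and $\Delta^f_j(r)$ be the increases in $\Psi$ caused by adding an anchored or a free type $j$ call at time $r$. Both lie in $[0,cH]$. We claim that

$$\int_0^H\Delta^a_j(r)\,dr\le\int_0^H\Delta^f_j(r)\,dr. \tag{8}$$

For a type $j$ ramp, let $\gamma\ge0$ be the decrease in $\Psi$ when that ramp is forced into the argument of $\Gamma$ with no gain. Each of the two increases is the supremum of zero and of the quantities "gain minus $\gamma$" over the permitted ramps. In particular $\Delta^f_j$, extended by zero, is lower semicontinuous.

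Suppose that $\Delta^a_j(r)>h>0$. Then some ramp $[r,r+2T]$ has $cT/2-\gamma>h$. Giving this ramp to a free call shows that

$$\Delta^f_j(r+y)\ge cy-\gamma\qquad(0\le y<T).$$

Hence $\Delta^f_j>2h$ on the interval $(r+(\gamma+2h)/c,\ r+T)$, whose length exceeds $\gamma/c$. This interval lies in a component $(p,q)$ of the open set $\{\Delta^f_j>2h\}$, and

$$2p-q<p-\gamma/c\le r+2h/c<q .$$

Thus $r$ lies in an interval of length $2(q-p)$ determined by that component. In Lebesgue measure,

$$|\{\Delta^a_j>h\}|\le2\,|\{\Delta^f_j>2h\}|.$$

Integration over $h$ gives (8).

Now let $\mathcal A_s$ and $\mathcal F_s$ be independent Poisson processes with rates $(1-s)\lambda_j$ and $s\lambda_j$. Since $\Psi$ grows at most linearly in the number of calls, its expectation may be differentiated term by term in the Poisson probabilities (see also [14, Chapter 19]). This gives

$$\frac d{ds}E\Psi(\mathcal A_s,\mathcal F_s)=\sum_j\lambda_j\,E\int_0^H\big(\Delta^f_j(r)-\Delta^a_j(r)\big)\,dr\ge0 .$$

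Comparing $s=0$ with $s=1$ proves the lemma. ∎

The next lemma is a Poisson form of a known bound for subadditive functions [19].

**Lemma 5.** Let $F\ge0$ be a measurable function of finite sets of calls. Suppose that it is nondecreasing and subadditive, vanishes on the empty set, and is at most 1 on single calls. Then $E\,2^{F(\Pi)}\le2^{2+4EF(\Pi)}$.

*Proof.* Talagrand [20, Theorem 3.1.1] proves the following. Let $S$ be an event in a product probability space. Let $f(\xi)$ be the minimum, over $\eta,\eta'\in S$, of the number of coordinates in which $\xi$ differs from both $\eta$ and $\eta'$. Then $E2^f\le\Pr(S)^{-2}$.

Divide $(0,H)$ into $N$ equal intervals, and keep only the first call in each. The resulting set $\Pi_N$ has $N$ independent coordinates. The event $S=\{F(\Pi_N)\le2EF(\Pi)\}$ has probability at least $1/2$. By monotonicity and subadditivity, $F(\Pi_N)\le4EF(\Pi)+f$. This proves the bound for $\Pi_N$. Almost surely $\Pi_N=\Pi$ for all large $N$, so Fatou's lemma completes the proof. ∎

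**Proof of Theorem 2.** For any list of ramps, let $V_z(t)$ be the largest total price at epoch $t$ of a sublist whose types form a $5\ell$-trip from $z$. For the anchored ramps $[r_u,b_u]$ this agrees with the earlier definition, and the total gain is $P/4$. We shall bound the total gain of arbitrary free ramps and then apply Lemma 4.

*Step 1: bounds at every epoch.* Take a very long horizon from the sequence belonging to the given schedule. Choose a window of $H$ periods in it uniformly at random, and keep only the calls arriving in that window. After translation, these calls have the law of $\Pi$.

Put $\bar\mu_z=1.01\mu_z$. We obtain a *reference schedule* for $\Pi$ and numbers $q_x>0$ such that:

- at every epoch, the expected number of trips from $z$ is at most $\bar\mu_z$;
- at every epoch, the expected backlog of calls with $x(u)=x$ is at most $q_x$;
- $q_x\ge w(x)$, where $w(x)$ is the arrival rate of weight with $x(u)=x$;
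- $q=\sum_xq_x$ satisfies $1\le q\le1.01(Q+1)$.

*Step 2: base prices.* Let $B(x)$ be the set of sites within distance $\ell$ of $x$. If an $\ell$-trip from $z$ contains $u$, then $d(z,x(u))\le\ell/2+6\le\ell$, so $z\in B(x(u))$. That trip is then a $5\ell$-trip from every site of $B(x(u))$.

Split each $q_x$ into nonnegative parts $q_{xz}$, $z\in B(x)$, so as to minimize $\sum_z(\sum_xq_{xz})^2/\bar\mu_z$. Define

$$\varphi_z=\frac1{\bar\mu_z}\sum_xq_{xz},\qquad\beta_x=\min_{z\in B(x)}\varphi_z,\qquad\kappa_x=q_x/\beta_x .$$

By optimality, $q_{xz}>0$ only if $\varphi_z=\beta_x$. Hence $\beta_x>0$, and $\kappa_x$ is the sum of $q_{xz}/\varphi_z$ over the positive parts. Also

$$\sum_x\beta_x\le\sum_z\bar\mu_z\varphi_z=q. \tag{9}$$

For a set $U$ of site-epoch pairs, let $\|U\|$ be the sum of $\bar\mu_z$ over the pairs $(z,t)$ such that $z\in B(x)$ for some $(x,t)\in U$. Since $\bar\mu_z\ge1$, and by the expression just given for $\kappa_x$,

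$$|U|\le\|U\|,\qquad\sum_{(x,t)\in U}\kappa_x\le\|U\|. \tag{10}$$

*Step 3: levels.* Give the calls arbitrary free ramps, with gains $\alpha_u$. Calls with $\alpha_u<c_u$ gain at most $\sum_uc_u$ in total, and this sum has mean $H$. We set them aside.

For each other call, let $n_u=\lfloor\alpha_u/c_u\rfloor$, and let $I_u$ consist of the first $n_u$ epochs after $r_u$. Its ramp extends beyond time $r_u+\alpha_u/c_u$. So its price is at least $\alpha_u$ throughout $I_u$, and

$$\alpha_u\le2c_un_u. \tag{11}$$

Define

$$Y_x(t)=\min_{z\in B(x)}V_z(t),\qquad v_u=\min_{t\in I_u}Y_{x(u)}(t).$$

Considering the trip that contains only $u$ shows that $\alpha_u\le v_u$. We also need the following fact.

($*$) *Let $S$ be an $\ell$-trip and $t$ an epoch. If $t\in I_u$ and $v_u\le\theta$ for all $u\in S$, then $\sum_{u\in S}\alpha_u\le2\theta$.*

Indeed, each $u\in S$ has a witness $(z,t')\in B(x(u))\times I_u$ with $V_z(t')\le\theta$. Consider the calls whose witness has $t'\le t$, and take the latest of their witnesses. Its epoch lies in $I_u$ for all these calls, and they form a $5\ell$-trip from its site. Their gains therefore sum to at most $\theta$. The same argument, with the earliest witness, applies to the remaining calls.

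Call $u$ *low* if $v_u\le\beta_{x(u)}$. Otherwise its *level* is the integer power of two $\theta$ with $\theta/2<v_u\le\theta$. From now on $\theta$ ranges over the integer powers of two. For $\theta>\beta_x$ put

$$k(x,\theta)=\lceil\log_2(\theta/\beta_x)\rceil .$$

For fixed $x$, this takes each positive integer value once. A call of level $\theta$ is *brief* if $n_u<k(x(u),\theta)$, and *long* otherwise.

Let $U_\theta=\{(x,t):\beta_x<\theta,\ Y_x(t)>\theta/2\}$. It contains $\{x(u)\}\times I_u$ for every call of level $\theta$. A pair $(z,t)$ contributes to $\|U_\theta\|$ only if $\theta<2V_z(t)$. Hence

$$\sum_\theta\theta\,\|U_\theta\|\le4\sum_{t,z}\bar\mu_zV_z(t). \tag{12}$$

*Step 4: the three kinds of calls.* In each case the error term will be a random variable that does not depend on the choice of ramps.

**Case I: low calls.** Suppose that the reference schedule serves a low call $u$ during $I_u$, on a trip from $z$. Then $v_u\le\varphi_z$. By ($*$), all such calls on that trip gain at most $2\varphi_z$ together.

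Any other low call is in the backlog throughout $I_u$. By (11), it gains at most twice its total contribution to the backlogs. By Step 1 and (9), the gain of all low calls is bounded by a random variable of mean at most $4qH$.

**Case II: brief calls.** Fix $x$, $t$ and $\theta>\beta_x$, and write $k=k(x,\theta)$. For each call with $x(u)=x$ arriving in $(t-1,t]$, put $\xi_u=\min(\theta,2kc_u)$. Let $Z$ be the sum of the $\xi_u$. By (11), the brief calls of level $\theta$ among these gain at most $Z$. There are none unless $(x,t)\in U_\theta$.

Put $A=\theta(2+\kappa_x)$. Each $\xi_u$ is at most $A/2$. So if $Z>A$, then $\sum_{u\ne u'}\xi_u\xi_{u'}\ge Z^2/2\ge AZ/2$. In all cases,

$$Z\le A+\frac2A\sum_{u\ne u'}\xi_u\xi_{u'} .$$

For a Poisson process the double sum has mean $(EZ)^2$, which is at most $(2k\,w(x))^2$. The last term therefore has mean at most

$$\frac{8k^2w(x)^2\beta_x}{\theta q_x}\le16k^22^{-k}w(x).$$

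Sum $A$ over $U_\theta$ using (10), and sum the last term over all $x$, $t$ and $\theta$. Since $\sum_kk^22^{-k}=6$, the brief calls gain at most $3\sum_\theta\theta\|U_\theta\|$, plus a random variable of mean at most $96H$.

**Case III: long calls.** A *run* of a set $U$ of site-epoch pairs is a maximal block of consecutive epochs at one site. Let $\mathcal U_\theta$ be the family of sets $U$, including the empty set, that use only sites with $\beta_x<\theta$ and whose runs at $x$ have length at least $k(x,\theta)$.

Fix $U\in\mathcal U_\theta$, and consider the calls with $(x(u),\lceil r_u\rceil)\in U$. Each belongs to the run that contains this pair. Assign some of them to $\ell$-trips, at epochs after their arrival. Charge 1 for each trip. Charge $c_u/\theta$ for each epoch of its own run at which $u$ is in the backlog. Let $F_U$ be the least possible total charge. As a function of the set of calls, $F_U$ satisfies the hypotheses of Lemma 5.

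To bound its mean, use the reference schedule, keeping a call in its trip only if the trip occurs during the run of that call. The expected number of nonempty trips is at most $\|U\|$. Since $q_x/\theta\le\kappa_x$, the expected waiting charge is at most $\|U\|$ by (10). Thus $EF_U\le2\|U\|$. As $\|U\|\ge1$ for nonempty $U$, Lemma 5 gives

$$E\,2^{F_U}\le2^{10\|U\|},$$

and this also holds for the empty set.

Put $R_\theta=\max_{U\in\mathcal U_\theta}(F_U-13\|U\|)\ge0$. A set $U$ is determined by its runs, and each site has at most $H$ possible runs of each length. By Jensen's inequality and (10),

$$ER_\theta\le\log_2\sum_{U\in\mathcal U_\theta}8^{-|U|}\le H\sum_{x:\beta_x<\theta}\ \sum_{i\ge k(x,\theta)}\log_2(1+8^{-i})\le2H\sum_{x:\beta_x<\theta}8^{-k(x,\theta)} .$$

Since $\theta\le2^{k(x,\theta)}\beta_x$, inequality (9) gives $E\sum_\theta2\theta R_\theta\le2qH$.

Now let $U$ be the union of the sets $\{x(u)\}\times I_u$ over the long calls of level $\theta$. Then $U\in\mathcal U_\theta$ and $U\subseteq U_\theta$. Take an assignment that attains $F_U$. Apply ($*$) to the long calls of level $\theta$ that it serves during $I_u$, and (11) to the others. Their total gain is at most

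$$2\theta F_U\le26\,\theta\|U_\theta\|+2\theta R_\theta .$$

*Step 5: conclusion.* Add the three cases and the calls set aside in Step 3, and use (12). Every choice of free ramps satisfies

$$\sum_u\alpha_u\le116\sum_{t,z}\bar\mu_zV_z(t)+R,$$

where $R$ does not depend on the ramps and $ER\le(97+6q)H\le103qH$.

Take $\Gamma=116\sum_{t,z}\bar\mu_zV_z(t)$. Then $E\Psi(\emptyset,\Pi)\le103qH$. By Lemma 4, the anchored ramps $[r_u,b_u]$ satisfy $E(P/4-\Gamma)\le103qH$. That is,

$$EP\le464\,E\sum_{t,z}\bar\mu_zV_z(t)+412\,qH .$$

Since $\bar\mu_z=1.01\mu_z$ and $q\le1.01(Q+1)$, inequality (3) follows. ∎
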